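\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Depth-Induced Collapse Has an Exact Threshold\\ in Compositions of Weakly Learned Stochastic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoning system can try to reach deep problems by repeatedly training a new model to do what a few calls to its earlier models can do together. Each such step loses accuracy. We ask when these losses force a collapse to chance, like the one that Koplow, Galanti and Poggio observe in language models without tools. We study stochastic models with one-bit outputs, and learners that are only guaranteed to retain a fraction $\rho$ of the advantage of the best composition of $k$ independent, nonadaptive calls. For every $k\ge2$ we determine the exact threshold $\rho_k$. Above it, a teacher that knows a circuit for the target can teach every such learner by filtering correctly labeled examples. The number of rounds is nearly linear in the circuit size, and the final advantage is independent of size and depth. At or below the threshold, there is such a learner that falls to chance on the $\mathrm{GF}(2)$ reconstruction benchmark under every curriculum. Exact execution of nested three-way majority votes removes the threshold. The proof also determines the maximum tolerable noise for formulas of $k$-input gates for every $k$. To our knowledge, this question, which goes back to von Neumann, had been settled only for odd $k$ and for $k=2$. For $k=4$ the answer is $0.19725\ldots$
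\end{abstract}

\section{Introduction}

A system that solves only shallow problems may still hope to reach deep ones by building on itself. It combines a few skills that it has, learns the combination as a new skill, and repeats. Iterated amplification \citep{christiano} has this form, and the Diligent Learner \citep{diligent} likewise depends on a success probability that does not vanish with depth. \citet{koplow} measure this probability on a circuit reconstruction task over $\mathrm{GF}(2)$. It falls to chance for standalone language models and stays high when the models can execute code. They attribute the difference in part to compounding errors.

Errors need not compound, however, since a system can spend some of its steps correcting earlier ones. The underlying question is how good a single step must be for this to succeed. Three features make it difficult:
\begin{enumerate}[label=(\alph*)]
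\item {\bf Loss:} Every step loses a constant fraction of the advantage over chance, and more data does not reduce this loss.
\item {\bf Placement:} A learned step is accurate only on average over its training distribution. Its errors may fall anywhere, and nothing is promised out of distribution.
\item {\bf Correction:} Without tools, a vote that corrects errors must itself be learned, so it suffers from (a) and (b).
\end{enumerate}
Boosting handles (a) and (b) with an exact vote. The theory of noisy gates handles (a) and (c) with random faults. We treat all three together and find an exact answer (Table~\ref{tab:values}).

{\bf Contributions.\enspace} In the model of Section~\ref{sec:formulation}, we prove the following.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item There is an explicit threshold $\rho_k\sim\sqrt{\pi/(2k)}$. Above it, every learner can be taught every circuit with a constant advantage (Thm.~\ref{thm:above}). At or below it, some learner only ever produces models that are uniformly close to functions of boundedly many input bits (Thm.~\ref{thm:below}).
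\item The value $(1-\rho_k)/2$ is also the noise threshold for formulas of $k$-input gates (Thm.~\ref{thm:formulas}). This settles the even fan-ins $k\ge4$ that were not covered by \citet{es03} and \citet{unger}.
\item One exactly executed voting program, which does not depend on the target, makes every $\rho>0$ sufficient (Thm.~\ref{thm:tool}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
$k$&2&3&\bf4&5&\bf6&7\\
\midrule
$\rho_k$&0.8229&0.6667&\bf0.6055&0.5333&\bf0.5004&0.4571\\
$(1-\rho_k)/2$&0.0886&0.1667&\bf0.1973&0.2333&\bf0.2498&0.2714\\
\bottomrule
\end{tabular}
\caption{\small{\bf The collapse threshold.} The entries that are not bold were known for noisy formulas.}
\label{tab:values}
\end{table}

\section{Related Work}

\textbf{Reliable computation with noisy gates.\enspace}
\citet{vn} showed that gates which fail independently with a small probability can compute any function reliably, and \citet{pippenger} showed that formulas cannot do so beyond a certain noise level. The exact level was found by \citet{hw} for $k=3$ and by \citet{es03} for all odd $k$. For $k=2$, \citet{ep} obtained $(3-\sqrt7)/4$ with NAND gates, and \citet{unger} proved that no two-input gates do better. For circuits, where one noisy value may be read many times, \citet{es99} give an upper bound.

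We take two methods from this work: restoring a signal by iterating a map with a repelling fixed point, and measuring the gap between two output distributions against a potential. The odd case of our Lem.~\ref{lem:polygon} is essentially the known argument. The new ingredient is a potential that is exact for every even $k$.

\textbf{Boosting and weak learners.\enspace}
Our learners are agnostic weak learners in the sense of \citet{kk}, with a comparison class that grows as models are added. Lem.~\ref{lem:pool} is an application of the multiplicative-weights argument of \citet{fs}. \citet{rajaraman} combine error reduction with composition to learn long computations from short ones. Boosting methods aggregate their hypotheses exactly. In Thm.~\ref{thm:above} every vote is taken by the weak learner.

\textbf{Teaching by filtering examples.\enspace}
\citet{impact} let a teacher filter labeled examples so that a PAC learner acquires a formula or threshold circuit one gate at a time. \citet{pds} make every small circuit learnable by encoding it in the training distribution. We use the first form of teaching, together with a feature of monotone circuits that underlies the games of \citet{kw}: a wire only matters on inputs where it agrees with the output. In our setting the error of a single gate cannot be made small.

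\section{Theory}

\subsection{Problem formulation}\label{sec:formulation}

{\bf Models and compositions.\enspace}
A \emph{model} is a function $h:\{\pm1\}^n\to[-1,1]$. A \emph{call} to $h$ on $x$ returns a sign with mean $h(x)$, independently of all other calls. Deterministic predictors are a special case. The system keeps a \emph{library} of models, which initially holds the coordinates $x_1,\dots,x_n$.

For a gate $G:\{\pm1\}^k\to\{\pm1\}$, let $\widehat G$ be its multilinear extension to $[-1,1]^k$. A \emph{$k$-composition} applies a gate to calls to $k$ fixed library models, with repetition allowed. Its mean is $\widehat G(h_1(x),\dots,h_k(x))$. A gate may ignore some of its inputs. A \emph{pool} is a list of library models. We call it by calling a uniformly random member, and we identify it with the average of its members.

{\bf Learners and curricula.\enspace}
Let $f:\{\pm1\}^n\to\{\pm1\}$ be the target. In each round a \emph{curriculum} chooses an input distribution $D'$, called a \emph{lesson}, which may depend on the current library. The learner is trained on pairs $(x,f(x))$ with $x\sim D'$, and the model $h$ that it returns joins the library. It is a \emph{$(k,\rho,\xi)$-learner} if it always satisfies
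\begin{equation}\label{eq:learner}
\E_{D'}[fh]\;\ge\;\rho\max_{C}\E_{D'}[fC]-\xi,
\end{equation}
where $C$ ranges over the means of $k$-compositions of the current library. The slack $\xi$ allows for estimation error. Nothing else is assumed about $h$. Throughout, $k\ge2$ and $0<\rho<1$.

The \emph{lossy learner} finds a best composition $C$ and returns $\rho C$. Equivalently, it flips the answer of that composition with probability $(1-\rho)/2$. It satisfies \eqref{eq:learner} with $\xi=0$.

{\bf The threshold.\enspace}
For odd $k$, set
\[
\rho_k=2^{k-1}\Big/\Big(k\tbinom{k-1}{(k-1)/2}\Big).
\]
For even $k=2r$, set $\tau=\binom{2r}{r}4^{-r}$ and
\begin{equation}\label{eq:FI}
F(m)=\tau\Big[(1-m^2)^r-k\int_0^m(1-u^2)^{r-1}du\Big],\qquad
I(m)=-F'(m)=k\tau(1+m)(1-m^2)^{r-1}.
\end{equation}
Let $T$ be the majority gate with ties sent to $+1$. On independent inputs of mean $-m$, the mean of $T$ is $F(m)$ and its expected number of pivotal inputs is $I(m)$. The equation $F(\mu)=\mu I(\mu)$ has a unique root $\mu\in(0,1/k)$ (Lem.~\ref{lem:constants}). Set
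\[
\rho_k=1/I(\mu).
\]
For example, $\rho_2=(\sqrt7-1)/2$, and for $k=4$ the equation is $15\mu^4+16\mu^3-18\mu^2-24\mu+3=0$. Since $\mu<1/(2k)$, Stirling's formula gives $\rho_k\sim\sqrt{\pi/(2k)}$ for both parities.

\subsection{The Collapse Threshold: Construction and Guarantees}

{\bf Above the threshold.\enspace}
Circuits consist of two-input AND and OR gates and negations.

\begin{theorem}[No collapse above the threshold]\label{thm:above}
Let $\rho>\rho_k$. There are $\xi,c>0$, depending only on $k$ and $\rho$, with the following property. Given a circuit of size $s\ge2$ for $f$, an input distribution $D$, and $\delta\in(0,1/2)$, there is a curriculum that leads every $(k,\rho,\xi)$-learner, in $O(s\log(s/\delta))$ rounds, to a pool $h$ with
\[
\Pr_{x\sim D}\big[f(x)h(x)\ge c\big]\ge1-\delta .
\]
Each example of a lesson can be obtained by filtering labeled examples from $D$, with $(s/\delta)^{O(1)}$ examples and calls in expectation. The implicit constants depend only on $k$ and $\rho$.
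\end{theorem}

If $D$ is uniform and $\delta=2^{-n-1}$, a call to $h$ is correct with probability at least $(1+c)/2$ on \emph{every} input. This takes $O(s(n+\log s))$ rounds, although the filter is then no longer efficient.

The proof has three parts. Reweighting turns the average guarantee \eqref{eq:learner} into a guarantee at almost every input, so that a pool behaves like a noisy gate except that it may deviate toward $f$. Such deviations are harmless if all gates are monotone. Finally, monotone gates suffice to compute and to restore signals for every $\rho>\rho_k$. The details are in App.~\ref{app:proofs}.

{\bf At and below the threshold.\enspace}
Here no choice of lessons and no number of rounds helps the lossy learner.

\begin{theorem}[Collapse]\label{thm:below}
Let $\rho\le\rho_k$. There is a sequence $e_j\to0$, depending only on $k$ and $\rho$, with the following property. For any targets and any curriculum, every model $h$ of the lossy learner has, for every $j$, an approximation $h^{(j)}$ that depends on at most $k^j$ coordinates and satisfies $\|h-h^{(j)}\|_\infty\le e_j$. If $\rho<\rho_k$, one may take $e_j=(\rho/\rho_k)^j/(1-\rho)$.
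\end{theorem}

The proof follows the mean $y$ of a model together with its response $\dot y$ to a perturbation further down. For odd $k$, let $V(y)=1-|y|$. For even $k$, let
\begin{equation}\label{eq:V}
\begin{gathered}
\nu=\frac1k,\qquad \sigma_1=\frac{I'(\mu)}{I(\mu)},\qquad L(m)=1-\sigma_1(m-\mu),\qquad \sigma_2=\frac{L(\nu)}{1-\nu},\\
V(y)=\min\big\{1,\;L(|y|),\;\sigma_2(1-|y|)\big\}.
\end{gathered}
\end{equation}
The set $\mathcal P=\{(y,\dot y):|y|\le1,\ |\dot y|\le V(y)\}$ is a square for odd $k$ and a decagon for even $k$. The following lemma is the main technical result, and is proved in App.~\ref{app:polygon}.

\begin{lemma}[Invariant polygon]\label{lem:polygon}
For every gate $G$ and all $(y_1,\dot y_1),\dots,(y_k,\dot y_k)\in\mathcal P$,
\[
\rho_k\Big(\widehat G(y),\ \sum_{i=1}^k\dot y_i\,\partial_i\widehat G(y)\Big)\in\mathcal P .
\]
If no $(y_i,\dot y_i)$ is a vertex of $\mathcal P$, this point lies in the interior of $\mathcal P$.
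\end{lemma}

\section{Consequences}

\subsection{Noisy formulas}

Consider formulas with noiseless inputs and arbitrary gates of fan-in at most $k$, where each gate's output is flipped independently with probability $\varepsilon\in(0,1/2)$. Call $\varepsilon$ \emph{tolerable} if, for some $c>0$, every Boolean function has such a formula that is correct with probability at least $1/2+c$ on every input.

\begin{theorem}[Maximum tolerable noise]\label{thm:formulas}
For every $k\ge3$, the noise level $\varepsilon$ is tolerable if and only if $\varepsilon<(1-\rho_k)/2$.
\end{theorem}

For $k=2$ the same expression gives the known threshold $(3-\sqrt7)/4$.

\subsection{Tool use}

Suppose that the rounds are grouped into blocks of equal length, and that a \emph{voting program} is added to the library after each block. The program is a complete ternary tree of exactly executed majority gates. Each leaf calls the pool of models learned in that block. The program contains no information about the target.

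\begin{theorem}[Exact execution removes the threshold]\label{thm:tool}
Let $\rho\in(0,1)$ be arbitrary. With voting programs of depth $O(\log(2/\rho))$, the conclusion of Thm.~\ref{thm:above} holds with $\xi=\rho/10$ and $c=0.9$, where $h$ is the last program.
\end{theorem}

\subsection{The $\mathrm{GF}(2)$ benchmark}

The benchmark of \citet{koplow} draws independent uniform supports $S_1,\dots,S_{g+1}\subseteq[p]$ of size $d-1$, with monomials $M_i(v)=\prod_{l\in S_i}v_l$. The prompt at depth $g$ contains $S_1,\dots,S_g$ and $K$ independent rows. A row has uniform address bits $a_1,\dots,a_g$, a uniform payload $v\in\{0,1\}^p$ of fixed weight $w^\star\ge d-1$, and the label $M_{g+1}(v)\oplus\bigoplus_{i\le g}a_iM_i(v)$. The step success $\gamma_g$ is the probability of naming $S_{g+1}$. Their decoder cancels the known terms and intersects the supports of the payloads with residual label $1$. Its success probability $Q$ does not depend on $g$.

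Fix $p,d,w^\star,K$, and encode each support, address bit, payload and label in its own block of prompt bits. A \emph{$q$-call solver} chooses $q$ library models independently of the prompt, calls each on the prompt, and applies any function to the answers.

\begin{corollary}[Step success at large depth]\label{cor:benchmark}
If $\rho\le\rho_k$ and $q$ is fixed, then under any curricula, $q$-call solvers built from the lossy learner satisfy
\[
\gamma_g\le1\big/\tbinom{p}{d-1}+o(1)\qquad(g\to\infty).
\]
For $\rho<\rho_k$ the last term is $O(g^{-\log_k(\rho_k/\rho)})$. If $\rho>\rho_k$ and $\xi$ is as in Thm.~\ref{thm:above}, then for every $\delta>0$ there is a $q$, independent of $g$, such that every $(k,\rho,\xi)$-learner can be taught a $q$-call solver with $\gamma_g\ge Q-\delta$ in $O(g\log g)$ rounds. The targets are the output bits of the decoder.
\end{corollary}

\section{Discussion}

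In this model, whether depth can be overcome is decided by one comparison: the fraction of advantage that a step retains, against a threshold set by the number of results it can combine. Adversarial placement of the errors does not move the threshold, since it equals the threshold for independent faults. Exact execution helps because it supplies a lossless way to restore a signal. It does not need to carry any knowledge of the task.

The model is an abstraction, and we do not claim that any particular language model satisfies \eqref{eq:learner}. The teacher knows a circuit for the target. The collapse theorem concerns a worst-case learner, one-bit answers, and nonadaptive calls with fresh randomness. It does not cover systems that store a sampled answer and reuse it across compositions, and we do not determine the threshold for noisy circuits.

\appendix

\section{Deferred Lemma Statements and Proofs}\label{app:proofs}

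A \emph{mixture} is a $k$-composition chosen at random, independently of $x$. A \emph{coin} is an independent sign with a fixed mean. A gate applied to pools, literals $\pm x_i$ and coins is a mixture, because negations and the outcomes of coins can be absorbed into the gate.

\begin{lemma}[From average to pointwise accuracy]\label{lem:pool}
Let $C$ be the mean of a mixture, let $\xi\in(0,1]$ and $\alpha\in(0,1/2)$, and let $B=\lceil36\xi^{-2}\ln(1/\alpha)\rceil$. In $B$ rounds, a curriculum can obtain from any $(k,\rho,\xi)$-learner a pool $h$ with
\[
f(x)\big(h(x)-\rho C(x)\big)\ge-2\xi
\]
outside a set of $D$-mass at most $\alpha$. Each lesson is a filter of $D$ that makes at most $(k+1)B$ calls and accepts with probability at least $\alpha^{O(1/\xi)}$.
\end{lemma}

\begin{proof}
Let $\lambda=\xi/18$ and $W_1\equiv1$. In round $t$, use the lesson proportional to $W_tD$, receive $h_t$, and set
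\[
u_t=f\cdot(h_t-\rho C)+\xi\in[-3,3],\qquad W_{t+1}=W_t(1-\lambda u_t).
\]
The best composition is at least as good as the mixture, so \eqref{eq:learner} gives $\E_D[W_tu_t]\ge0$. Hence $\E_DW_{B+1}\le1$, and $W_{B+1}(x)\le1/\alpha$ outside a set of mass at most $\alpha$. For such $x$, the inequality $\ln(1-z)\ge-z-z^2$, valid for $|z|\le1/2$, gives
\[
\frac1B\sum_{t=1}^Bu_t(x)\ge-9\lambda-\frac{\ln(1/\alpha)}{\lambda B}\ge-\xi .
\]
Take $h$ to be the pool $h_1,\dots,h_B$.

To sample lesson $t$, draw $(x,f(x))$ with $x\sim D$. For each $i<t$, form an independent unbiased estimate $\tilde u_i\in[-3,3]$ of $u_i(x)$ from one call to $h_i$ and one run of the mixture. Accept with probability $\prod_{i<t}\frac{1-\lambda\tilde u_i}{1+3\lambda}$. By independence, the overall acceptance probability of $x$ is proportional to $W_t(x)$. It is at least $(\frac{1-3\lambda}{1+3\lambda})^B=\alpha^{O(1/\xi)}$.
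\end{proof}

A \emph{gadget} is a finite formula of monotone gates of fan-in at most $k$, whose leaves are variables or coins. We evaluate it on means, with each gate $G$ acting as $\rho\widehat G$. Its value is continuous and nondecreasing in each variable.

\begin{lemma}[Monotone gadgets]\label{lem:gadgets}
Let $\rho>\rho_k$. There are levels $-\rho\le y_-<y_+\le\rho$, constants $c>0$ and $\eta\in(0,1-\rho)$, and gadgets $\Gamma_{\rm in},\Gamma_\wedge,\Gamma_\vee,\Gamma_{\rm out}$ with the following property. For all signs $a,a'$ and all $u,u'$ with $|u-y_a|\le\eta$ and $|u'-y_{a'}|\le\eta$,
\[
|\Gamma_{\rm in}(a)-y_a|\le\tfrac\eta2,\qquad
|\Gamma_\circ(u,u')-y_{a\circ a'}|\le\tfrac\eta2\quad(\circ\in\{\wedge,\vee\}),\qquad
a\,\Gamma_{\rm out}(u)\ge2c .
\]
If $k\ge3$, the mean of each coin can be approximated arbitrarily well by a noisy formula with constant leaves.
\end{lemma}

\begin{proof}
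\emph{Restoration.} Let $T$ be majority with any ties sent to $+1$, and put $A(y)=\rho\widehat T(y,\dots,y)$. Majority with ties sent to $-1$ acts as $y\mapsto-A(-y)$. So $R(y)=-A(-A(y))$ is the value of a gadget of depth two.

The map $R$ has a fixed point $y_0$ with $R'(y_0)>1$. For odd $k$ take $y_0=0$, where $R'(0)=(\rho/\rho_k)^2$. For even $k$ we have $\rho F(\mu)>\mu$, and \eqref{eq:FI} gives $F(1/k)<0$. Thus $\rho F(m)=m$ for some $m\in(\mu,1/k)$. Take $y_0=-m$. Since $I$ increases on $[0,1/k]$, we get $R'(y_0)=(\rho I(m))^2>1$.

As $R$ is increasing with values in $[-\rho,\rho]$, it has nearest fixed points $y_-<y_0<y_+$ in that interval. Its iterates converge to $y_+$ uniformly on compact subsets of $(y_0,y_+)$, and to $y_-$ uniformly on compact subsets of $(y_-,y_0)$.

\emph{Comparison.} Fix $u_0\in(-1,1)$ and $\zeta>0$. We build a gadget that is arbitrarily close to $y_+$ for all $u\ge u_0+\zeta$, and to $y_-$ for all $u\le u_0-\zeta$. Choose $j$ with $2\rho^{2j}<\min(y_+-y_0,\,y_0-y_-)$. In the tree of the $j$-fold iterate of $R$, put $u$ at one leaf and coins of mean $\theta\in[y_-,y_+]$ at all others. The value is affine in $u$, with slope in $(0,\rho^{2j}]$. At $u=u_0$ it is below $y_0$ when $\theta=y_-$ and above $y_0$ when $\theta=y_+$. Choose $\theta$ so that it equals $y_0$. The two ranges of $u$ are then sent to compact subsets of $(y_0,y_+)$ and $(y_-,y_0)$. Further iterates of $R$ complete the comparator.

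\emph{Logic.} The gate $\rho\widehat\wedge$ is strictly increasing in each variable on $(-1,1)^2$. For small $\eta$, its values on the $\eta$-box around $(y_+,y_+)$ therefore exceed its values on the other three boxes by a positive gap. Follow it by a comparator of accuracy $\eta/2$ with $u_0$ in the middle of the gap. This is $\Gamma_\wedge$, and $\Gamma_\vee$ is built in the same way. Let $\Gamma_{\rm in}$ be a comparator with $u_0=0$.

For $k\ge3$, let $\Gamma_{\rm out}$ be the majority of $u$ and two coins of means $-y_0$ and $0$. Its value is $\rho(u-y_0)/2$. For $k=2$, take the OR of $u$ and a coin of mean $1-2/(1-y_0)\in(-1,0)$. Its value is $\rho(u-y_0)/(1-y_0)$. In both cases a suitable $c$ exists once $\eta<\min(y_+-y_0,\,y_0-y_-)$.

\emph{Coins.} In the tree of the $j$-fold iterate of $R$, change constant leaves from $-1$ to $+1$ one at a time. The value moves from at most $y_-$ to at least $y_+$, in steps of at most $2\rho^{2j}$. This approximates every mean in $[y_-,y_+]$. Negating the top gate gives $-y_0$, and a long chain of noisy identity gates gives $0$.
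\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:above}]
Let $M$ bound the number of gates in each of the four gadgets, and put $\xi=\min(\eta/2,c)/(2M)$. For a monotone gate we have $0\le\partial_i\widehat G\le1$. Hence, for either sign $a$ and any $\epsilon_i\ge0$,
\[
a(y_i'-y_i)\ge-\epsilon_i\ \text{ for all }i\quad\Longrightarrow\quad a\big(\widehat G(y')-\widehat G(y)\big)\ge-\textstyle\sum_i\epsilon_i .
\]
Given a gadget $\Gamma$ and pools or literals $h',h''$ for its variables, apply Lem.~\ref{lem:pool} to its gates from the leaves upward. By the last display with $a=f(x)$, the resulting pool $h$ satisfies
\begin{equation}\label{eq:dominate}
f(x)\big(h(x)-\Gamma(h'(x),h''(x))\big)\ge-2\xi M
\end{equation}
outside a set of mass at most $M\alpha$.

By De Morgan's laws, $f$ has an AND/OR circuit over literals with at most $2s$ gates. For each wire $z$ in turn we construct a pool $h_z$ such that, outside the exceptional sets,
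\begin{equation}\label{eq:invariant}
f(x)\big(h_z(x)-y_{z(x)}\big)\ge-\eta .
\end{equation}
For a literal, use $\Gamma_{\rm in}$. For $z=z'\circ z''$, use $\Gamma_\circ$ on $h_{z'}$ and $h_{z''}$. Suppressing $x$, monotonicity and Lem.~\ref{lem:gadgets} give
\[
f\cdot\Gamma_\circ(h_{z'},h_{z''})\ \ge\ f\cdot\Gamma_\circ(y_{z'}-f\eta,\;y_{z''}-f\eta)\ \ge\ f\,y_z-\eta/2 .
\]
Together with \eqref{eq:dominate}, this proves \eqref{eq:invariant}. At the output wire $z=f$, the same argument with $\Gamma_{\rm out}$ gives a pool with $fh\ge2c-2\xi M\ge c$. Lem.~\ref{lem:pool} is used $O(s)$ times, so $\alpha=\Theta(\delta/s)$ suffices.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:below}]
The function $V$ is even and concave, with $V(0)=1$ and $V(\pm1)=0$. So it is nonincreasing in $|y|$, and $1-|y|\le V(y)\le1$. On $(-1,1)$ define
\[
\dist(y,y')=\Big|\int_y^{y'}\frac{du}{V(u)}\Big|\ \ge\ |y-y'| .
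\]
Suppose that $y,y'\in[-\rho,\rho]^k$ and $\dist(y_i,y_i')\le\Delta$ for all $i$, where $\Delta>0$. Move each coordinate from $y_i$ to $y_i'$ in unit time, at constant speed in this metric. Along the path, $(y_i,\dot y_i/\Delta)\in\mathcal P$. By Lem.~\ref{lem:polygon}, the output $u=\rho\widehat G(y)$ satisfies
\begin{equation}\label{eq:speed}
|\dot u|\le\frac{\rho}{\rho_k}\,\Delta\,V\big(\rho_k\widehat G(y)\big)\le\frac{\rho}{\rho_k}\,\Delta\,V(u).
\end{equation}
The two outputs are therefore at distance at most $(\rho/\rho_k)\Delta$.

For an input coordinate put $h^{(j)}=h$. For a learned model $h=\rho\widehat G(h_1,\dots,h_k)$, put $h^{(0)}=0$ and $h^{(j+1)}=\rho\widehat G(h_1^{(j)},\dots,h_k^{(j)})$. Then $h^{(j)}$ depends on at most $k^j$ coordinates. Let $\Delta_j$ be the supremum of $\dist(h(x),h^{(j)}(x))$ over all $n$, all learned models and all $x$. At a fixed $x$, arguments that are input coordinates are constants and can be absorbed into $G$. Hence $\Delta_{j+1}\le(\rho/\rho_k)\Delta_j$, and $\Delta_0\le1/(1-\rho)$. This proves the theorem for $\rho<\rho_k$.

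For $\rho=\rho_k$, suppose that $\Delta_j$ decreases to some $\Delta>0$. By compactness there are a gate and $y,y'\in[-\rho,\rho]^k$ with input distances at most $\Delta$ and output distance $\Delta$. Consider the path above. A stationary coordinate is never at a vertex of $\mathcal P$. A moving coordinate is strictly monotone, so it is at a vertex at only finitely many times. By the second part of Lem.~\ref{lem:polygon}, \eqref{eq:speed} is strict at all other times. The output distance is then less than $\Delta$, a contradiction. Take $e_j=\Delta_j$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:formulas}]
Put $\rho=1-2\varepsilon$. The inputs of a gate in a formula are independent, so the gate acts on means as $\rho\widehat G$.

If $\rho\le\rho_k$, the preceding proof applies to the mean of every noisy formula. On more than $k^j$ variables, there is then a variable whose flip always changes the mean by at most $2e_j$. So parity cannot be computed with a fixed advantage for all $n$.

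If $\rho>\rho_k$, replace the coins in Lem.~\ref{lem:gadgets} by formulas so accurate that no gadget's value changes by more than $\min(\eta/2,c)$. Substitute these gadgets into an AND/OR formula over literals for the function. By induction, every wire $z$ has mean within $\eta$ of $y_{z(x)}$. The output gadget then has the correct sign and absolute mean at least $c$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:tool}]
Use the AND/OR circuit over literals again. For each wire $z$ we maintain a literal or program $h_z$ with $f(x)h_z(x)\ge0.9$ whenever $z(x)=f(x)$, outside the exceptional sets. Literals satisfy this.

Let $z=z'\wedge z''$, and suppose that $z(x)=f(x)$. If $f(x)=1$, both children agree with $f$. If $f(x)=-1$, at least one does. In either case the AND of calls to $h_{z'}$ and $h_{z''}$ equals $f(x)$ with probability at least $0.9$. The case of OR is dual. Lem.~\ref{lem:pool} with $\alpha=\delta/(2s)$ gives a pool with $f(x)h(x)\ge0.8\rho-2\xi\ge\rho/2$.

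An exact three-way majority acts as the odd increasing map $y\mapsto(3y-y^3)/2$, which multiplies each $y\in[0,0.9]$ by at least $1.09$. So $O(\log(2/\rho))$ levels restore the bound $0.9$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:benchmark}]
Let $\rho\le\rho_k$, and condition on the $q$ chosen models. Take the largest $j$ with $qk^j\le g/2$. Replacing each model by its approximation $h^{(j)}$ changes $\gamma_g$ by at most $qe_j/2$. The solver now reads a fixed set of at most $g/2$ prompt bits. So for at least $g/2$ indices $i$, it reads neither $S_i$ nor the bit $a_i$ of any row.

Condition on the payloads, on $S_{g+1}$, and on the supports and address bits of all other indices. Each unread index adds an independent vector, with entries $a_iM_i(v)$, to the $K$ labels. Consider a nontrivial character of $\mathrm{GF}(2)^K$. Averaging over the address bits shows that its expectation on this vector is the probability that $M_i$ vanishes on all rows in the character's support. This is at most $\theta=1-\binom{w^\star}{d-1}/\binom p{d-1}<1$.

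By Parseval's identity and Cauchy--Schwarz, the labels are within $2^{K/2}\theta^{g/2}$ of uniform in total variation. With uniform labels, the bits that are read are independent of $S_{g+1}$. Hence
\[
\gamma_g\le1\big/\tbinom p{d-1}+qe_j/2+2^{K/2}\theta^{g/2},
\]
which gives both upper bounds.

Let $\rho>\rho_k$. The decoder is a circuit of size $O(g)$ with $p$ output bits. Teach each bit by Thm.~\ref{thm:above}, with $D$ the prompt distribution and failure probability $\delta/(2p)$. The majority of $O(c^{-2}\log(2p/\delta))$ calls to each final pool then reproduces the decoder's answer with probability at least $1-\delta$.
\end{proof}

\section{The Polygon is Invariant for Every Fan-In}\label{app:polygon}

This appendix proves Lem.~\ref{lem:polygon}.

\subsection{Reduction to sums of independent variables}

The polygon is cut out by inequalities $|\dot y|+\sigma|y|\le\text{const}$. We may replace $G$ by $-G$, and all $\dot y_i$ by $-\dot y_i$. So it suffices to bound
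\begin{equation}\label{eq:functional}
\sum_i\dot y_i\,\partial_i\widehat G(y)+\sigma\widehat G(y)
\end{equation}
for each relevant $\sigma\ge0$. This expression is affine in each pair $(y_i,\dot y_i)$, so its maximum is attained with every pair at a vertex.

Let $z_i$ be independent signs with means $y_i$. Put $X_i=\dot y_i(z_i-y_i)/(1-y_i^2)$, with $X_i=0$ if $y_i=\pm1$, and let $X=\sum_iX_i$. Then $\E[G(z)X_i]=\dot y_i\,\partial_i\widehat G(y)$. Hence \eqref{eq:functional} equals $\E[G(z)(X+\sigma)]$, which is at most $\E|X+\sigma|$. By Jensen's inequality, replacing a zero summand by an independent centered one cannot decrease this bound. We may therefore assume that no pair is $(\pm1,0)$.

{\bf Odd fan-in.\enspace} The remaining vertices are $(0,\pm1)$, so $X$ is a sum of $k$ uniform signs. It is symmetric and $|X|\ge1$. Thus $\E|X+1|=\E|X|=1/\rho_k$, which is the required bound.

\subsection{Even fan-in}

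Let $k=2r$. From \eqref{eq:FI},
\[
\frac{I'(m)}{I(m)}=\frac{1-(k-1)m}{1-m^2},
\]
so $I$ is increasing on $(-1,\nu]$, and $I(0)=k\tau$.

\begin{lemma}[The constants]\label{lem:constants}
The root $\mu\in(0,1/k)$ exists and is unique. Put $\kappa=k\mu$ and $w=1/(1-\mu^2)$, and define $b$ by $\sigma_2=w(1+b)$. Then $0.43<\kappa<1/2$, and $\kappa>0.46$ if $k\ge4$. Moreover,
\[
(k-1)b=2\kappa-\kappa^2-\kappa/k,\qquad 0.7<kb<1 .
\]
\end{lemma}

\begin{proof}
The function $mI(m)-F(m)$ is increasing on $[0,1/k]$. By \eqref{eq:FI}, it has the sign of
\[
km(1+m+\vartheta)-(1-m^2),\qquad\text{for some }1\le\vartheta\le\frac1{1-(r-1)m^2}.
\]
This is positive at $km=1/2$. If $k\ge4$ and $km=0.46$, then $m\le0.115$ and $\vartheta\le1.014$, so it is at most $0.980-0.986<0$. If $k=2$, the root is $\mu=(\sqrt7-2)/3$, and $\kappa=0.4305\ldots$

The formula for $b$ follows by substituting $\sigma_1=w(1-(k-1)\mu)$ into \eqref{eq:V}. Its right side increases with $\kappa$ on $[0,1/2]$, so it is less than $\frac34-\frac1{2k}\le1-\frac1k$. This gives $kb<1$. It is also at least $(2\kappa-\kappa^2)(1-\frac1k)$, which gives $kb>0.7$ for $k\ge4$. For $k=2$ we have $b=0.4604\ldots$
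\end{proof}

In particular $0<\sigma_1<1<\sigma_2$, so the vertices of $\mathcal P$ lie over $\pm\mu$, $\pm\nu$ and $\pm1$. After negating $z_i$ when $\dot y_i<0$, we can write
\[
X=\sum_{i=1}^kw_i(z_i+m_i),\qquad \E z_i=-m_i,\qquad m_i\in\{\pm\mu,\pm\nu\},\qquad w_i=\frac{V(m_i)}{1-m_i^2}.
\]
Here $w_i=w$ if $|m_i|=\mu$, and $w_i=w(1+b)/(1+\nu)<w$ if $|m_i|=\nu$. Since $1/\rho_k=I(\mu)$ and $F(\mu)=\mu I(\mu)$, the three inequalities to prove are
\begin{align}
\E|X|&\le I(\mu),\label{eq:one}\\
\E|X+\sigma_1|&\le I(\mu)+\sigma_1F(\mu),\label{eq:two}\\
\E|X+\sigma_2|&\le\sigma_2I(\mu).\label{eq:three}
\end{align}

Let $Z=\sum_iz_i$, which is even, and let $M=\sum_im_i\in[-1,1]$. The quantity $\E|X+\sigma|$ is convex in each $w_i$ and is minimized at $w_i=0$, so it is nondecreasing for $w_i\ge0$. Therefore
\begin{equation}\label{eq:equal}
\E|X+w\beta|\le w\,\E|Z+M+\beta| .
\end{equation}
For odd $\ell$ and $m\in(-1,1)^k$, define
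\[
H_{\ell,\beta}(m)=\E\big[\sgn(Z+\ell)\,(Z+M+\beta)\big].
\]
Then $\E|Z+M+\beta|=H_{\ell,\beta}(m)$ whenever $|M+\beta-\ell|\le1$.

\begin{lemma}[Maximizing over a box]\label{lem:box}
We have
\begin{equation}\label{eq:derivative}
\partial_jH_{\ell,\beta}(m)=\Pr[Z-z_j=-\ell]\;(\ell-\beta-M-m_j).
\end{equation}
Consider a product of closed intervals in $(-1,1)$, and let $\pi_j$ be the projection onto the $j$th interval. On this box, $H_{\ell,\beta}$ is maximized at $m_j=\pi_j(t)$, where $t$ is the unique solution of $t+\sum_j\pi_j(t)=\ell-\beta$. For $\ell=\pm1$ the maximizer is unique.
\end{lemma}

\begin{proof}
Condition on $Z-z_j$. If it differs from $-\ell$, then $\sgn(Z+\ell)$ does not depend on $z_j$. Since $\E[z_j+m_j]=0$, the conditional expectation then does not depend on $m_j$. If it equals $-\ell$, the conditional expectation is
\[
\E[z_j(z_j-\ell+M+\beta)]=1-m_j(M+\beta-\ell).
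\]
Differentiating gives \eqref{eq:derivative}.

If $|\ell|>k-1$, the function is constant. Otherwise the probability in \eqref{eq:derivative} is positive. The first-order conditions at a maximizer then say that $m_j=\pi_j(t)$ for $t=\ell-\beta-M$. Finally, $t+\sum_j\pi_j(t)$ is strictly increasing in $t$.
\end{proof}

On the diagonal we write
\begin{equation}\label{eq:phi}
\varphi_\beta(u)=H_{1,\beta}(u,\dots,u)=(1-u^2)I(u)+\beta F(u),\qquad
\varphi_\beta'(u)=I(u)\big(1-\beta-(k+1)u\big).
\end{equation}

\begin{proof}[Proof of \eqref{eq:one}]
By symmetry, assume $M\ge0$.

\emph{Case $M\le\kappa$.} By \citet[Thm.~3]{hoeffding}, among sums of $k$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. With \eqref{eq:equal} and \eqref{eq:phi}, this gives
\[
\E|X|\le w\varphi_0(M/k)\le w\varphi_0(\mu)=I(\mu).
\]

\emph{Case $M>\kappa$.} We have $|X-w(Z+M)|\le kw(\nu-b)<0.3w$ and $0.43<M\le1$. Hence $\sgn X=T(z)$. Let $N$ count the indices with $z_i=1$, and let a subscript $-i$ or $-ij$ omit those indices. Then
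\[
\E|X|=\E[T(z)X]=\sum_iV(m_i)\Pr[N_{-i}=r-1]=:J .
\]
We use an elementary fact. Let $N'$ count the successes in $n'$ independent trials with odds $o_i$. Then
\begin{equation}\label{eq:odds}
\frac{n'-j}{j+1}\,\min_io_i\ \le\ \frac{\Pr[N'=j+1]}{\Pr[N'=j]}\ \le\ \frac{n'-j}{j+1}\,\max_io_i .
\end{equation}
Indeed, $(j+1)\Pr[N'=j+1]$ is the sum, over sets $A$ of size $j$, of the probability that $A$ is the set of successes times $\sum_{i\notin A}o_i$. In our setting the success probabilities are $p_i=(1-m_i)/2$, and $o_i=(1-m_i)/(1+m_i)$.

First we remove the small $m_i$. On $[-\nu,\nu]^k$, for $j\ne i$,
\[
2\,\frac{\partial}{\partial m_j}\Pr[N_{-i}=r-1]=\Pr[N_{-ij}=r-1]-\Pr[N_{-ij}=r-2]>0 .
\]
This is immediate for $r=1$. For $r\ge2$ it follows from \eqref{eq:odds}, because $\frac r{r-1}\cdot\frac{k-1}{k+1}>1$. Also $V(m_i)\le1=V(\mu)$. So raising any $m_i<\mu$ to $\mu$ strictly increases $J$.

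We may now assume $m\in[\mu,\nu]^k$. Here $V(m_i)=L(m_i)=p_iL(-1)+(1-p_i)L(1)$, so
\[
J=A_1\Pr[N=r]+A_2\Pr[N=r-1],\qquad A_1=rL(-1)>0,\quad A_2=(r+1)L(1)>0 .
\]
Writing $P(l)=\Pr[N_{-j}=l]$, we get
\[
\frac{1}{P(r-1)}\,\frac{\partial J}{\partial p_j}=A_1\Big(1-\frac{P(r)}{P(r-1)}\Big)+A_2\Big(\frac{P(r-2)}{P(r-1)}-1\Big).
\]
All odds are at most $(1-\mu)/(1+\mu)$. By \eqref{eq:odds}, the right side is therefore at least its value at $m=(\mu,\dots,\mu)$. That value is zero, because $J$ is symmetric and equals $L(u)I(u)$ on the diagonal, which is stationary at $u=\mu$ by the choice of $\sigma_1$. Thus $J$ is nonincreasing in each $m_j$ on $[\mu,\nu]^k$, and $J\le L(\mu)I(\mu)=I(\mu)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:two}]
Take $\beta=\sigma_1/w=1-(k-1)\mu$, which lies in $(1/2,\,0.79)$. The right side of \eqref{eq:two} is $w\varphi_\beta(\mu)$, and $M+\beta\in[-2,2]$. By \eqref{eq:equal}, it suffices to show $H_{\ell,\beta}(m)\le\varphi_\beta(\mu)$ for $\ell=\pm1$.

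Let $\ell=1$, so that $\ell-\beta=(k-1)\mu$. If all $m_i$ are positive, apply Lem.~\ref{lem:box} to $[\mu,\nu]^k$. Then $t=-\mu$, and the maximizer is $(\mu,\dots,\mu)$. Otherwise we may assume $m_1<0$, and we apply the lemma to $[-\nu,-\mu]\times[-\nu,\nu]^{k-1}$. Then $t=\mu$, and the maximizer is $(-\mu,\mu,\dots,\mu)$. When $m_2=\dots=m_k=\mu$, the derivative \eqref{eq:derivative} in $m_1$ is a constant multiple of $m_1$. So both maximizers have the value $\varphi_\beta(\mu)$.

Let $\ell=-1$. On $[-\nu,\nu]^k$ we have $t=-\beta\le-\nu$, so the maximizer is $(-\nu,\dots,-\nu)$. Negating all signs shows that its value is
\[
\varphi_{-\beta}(\nu)=\varphi_\beta(\nu)-2\beta F(\nu)\le\varphi_\beta(\nu)+0.79\,\tau/k ,
\]
where we used $-F(\nu)\le\tau r\nu^2=\tau/(2k)$, which follows from \eqref{eq:FI}. On the other hand, $I\ge k\tau$ on $[\mu,\nu]$, so
\begin{align*}
\varphi_\beta(\mu)-\varphi_\beta(\nu)&\ge k\tau\int_\mu^\nu\big((k+1)u-(k-1)\mu\big)\,du
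=\frac\tau2(1-\kappa)\Big(1-\kappa+\frac{1+3\kappa}k\Big)\\
&\ge\tau\Big(\frac18+\frac{0.57}k\Big)\ge\frac{0.82\,\tau}k .
\end{align*}
Hence $H_{-1,\beta}(m)<\varphi_\beta(\mu)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:three}]
Take $\beta=1+b$. Now $M+\beta\in[0,4]$, so it suffices to show $H_{\ell,\beta}<\beta I(\mu)$ on $[-\nu,\nu]^k$ for $\ell=1$ and $\ell=3$.

For $\ell=1$, the maximizer has all coordinates equal to $-b/(k+1)$. Since $I(u)\le k\tau$ for $u\le0$, \eqref{eq:phi} bounds its value by
\begin{equation}\label{eq:top}
\varphi_\beta(0)+\frac{k\tau b^2}{2(k+1)}=\tau\Big(k+1+b+\frac{kb^2}{2(k+1)}\Big).
\end{equation}

For $\ell=3$ we have $t=1-b\ge\nu$, so the maximum is attained at $(\nu,\dots,\nu)$. Its value is $\varphi_\beta(\nu)+2b\Pr[Z=-2]$, where
\[
\Pr[Z=-2]=\tau\,\frac k{k+2}\,(1+\nu)^2(1-\nu^2)^{r-1}\le\frac98\,\tau .
\]
By \eqref{eq:phi} and $b<1/k$,
\[
\varphi_\beta(0)-\varphi_\beta(\nu)\ge\tau\Big(b+\frac{k+1}{2k}\Big)\ge\frac52\,\tau b .
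\]
So this maximum is at most $\varphi_\beta(0)$, and \eqref{eq:top} bounds it too.

Put $\Lambda=I(\mu)/\tau-k$. The bound \eqref{eq:top} is less than $(1+b)I(\mu)$ exactly when
\begin{equation}\label{eq:last}
\Lambda+(k-1)b+b\Big(\Lambda-\frac{kb}{2(k+1)}\Big)>1 .
\end{equation}
For $k=2$ we have $\Lambda=\kappa=0.4305\ldots$ and $b=0.4604\ldots$, and the left side exceeds $1.01$. For $k\ge4$, Bernoulli's inequality and $\mu<1/(2k)$ give
\[
\Lambda\ge\kappa-\frac{\kappa^2}2\Big(1-\frac2k\Big)(1+\mu)\ge\kappa-\frac{\kappa^2}2+\frac{3\kappa^2}{4k}>0.35 .
\]
Using Lem.~\ref{lem:constants} with $0.46<\kappa<1/2$, we obtain
\[
\Lambda+(k-1)b\ge3\kappa-\frac32\kappa^2-\frac{\kappa-\frac34\kappa^2}k\ge1.06-\frac{0.32}k .
\]
The last term of \eqref{eq:last} is at least $\frac{0.7}k(0.35-0.125)>\frac{0.15}k$. The total is at least $1.06-0.17/4>1$.
\end{proof}

This proves the first part of Lem.~\ref{lem:polygon}.

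\subsection{Strictness away from the vertices}

Suppose that no input pair is a vertex, and that \eqref{eq:functional} nevertheless attains its bound. Each pair lies in the relative interior of a face, which is an edge or $\mathcal P$ itself. Since \eqref{eq:functional} is affine in each pair and is at its maximum, it is constant on the product of these faces. It is therefore enough to find one point of this product at which the bound is strict.

For odd $k$, every edge contains one of the points $(\pm1,0)$. At such inputs \eqref{eq:functional} is at most $1<1/\rho_k$.

For even $k$, every edge either has a vertex with $|m_i|=\nu$, or is horizontal and allows every $m_i\in[-\mu,\mu]$. We treat the three inequalities in turn.
\begin{itemize}[leftmargin=*]
\item Inequality \eqref{eq:three} was proved strictly.
\item For \eqref{eq:two}, choose every $m_i\in\{-\mu,\pm\nu\}$. The case $\ell=-1$ was strict. For $\ell=1$, the unique maximizer on each of the two boxes has a coordinate equal to $\mu$, so this case is strict too.
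\item For \eqref{eq:one}, choose every $m_i\in\{0,\pm\nu\}$, where $m_i=0$ has weight $w_i=1$. Then $\max_iw_i<w$. Using $\max_iw_i$ in place of $w$ makes the case $M\le\kappa$ strict. The argument for $M>\kappa$ still applies, because $w-1=w\mu^2<0.3w/k$. If some $m_i\le0$, raising it to $\mu$ strictly increases $J$. Otherwise $J=L(\nu)I(\nu)$, which is less than $I(\mu)$ because $LI$ is strictly log-concave and stationary at $\mu$.
\end{itemize}
In each case we have a contradiction, which completes the proof of Lem.~\ref{lem:polygon}. \qed

\end{document}
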